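# Sharp Causal Bellman Equations for Off-Policy Evaluation from Heterogeneous Demonstrators

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the data available to a learning agent comes from other decision makers, who acted on information that was never recorded. The causal Bellman equation of Zhang and Bareinboim bounds the value of a target policy from such data when one stationary behavior policy generated it. We remove this restriction. The data may come from many demonstrators, each of whom may change over time and remember past confounders. We derive a Bellman equation whose solutions are the sharp bounds in this setting. They are never wider than the earlier bounds, and they can identify the value exactly when the earlier bounds are almost vacuous. With two behaviors per state the equation has a closed form. With $L$ behaviors per state it can be solved exactly in time $2^L$ times a polynomial, and the base $2$ is optimal under the Set Cover Conjecture. When no action is observed often, a simple envelope backup loses a factor of at most $(1+o(1))\ln L$, and this factor is tight.

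## 1 Introduction

Off-policy evaluation predicts the return of a *target policy* from trajectories logged by a *demonstrator*. If the demonstrator reacts to unobserved variables, or never tries some actions, the logs do not in general determine that return. One then looks for *sharp* bounds, the smallest and largest returns among all models that reproduce the logs.

Several methods derive bounds from a limit on the strength of confounding [13, 14]. Zhang and Bareinboim [23] need no such limit. Their causal Bellman equation propagates Manski's bounds [19] through an infinite-horizon Markov decision process (MDP). It has since been adapted to reward shaping [16], deep Q-learning [17] and continuous control [12]. Alvarez and Ferrando [1] prove sharpness of a finite-horizon version with restricted successor states. Each of these equations uses one behavior policy, which depends on the past only through the current state. When several datasets are available, [16] computes a bound from each and keeps the best.

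Differences between behaviors carry information, because they act as an instrumental variable. For a single decision, sharp instrumental bounds go back to Balke and Pearl [4]. Kitagawa [15] solves the case of a binary instrument and binary action with general outcomes. General instruments are described through random sets in [5] and through explicit inequalities by Song et al. [21]. Chen and Zhang [7] use instrumental bounds in finite-horizon treatment problems. Three questions remain for MDPs: (1) what the sharp infinite-horizon bounds are; (2) how hard they are to compute, given that the standard programs are exponential in the number of actions; and (3) how much simpler bounds lose.

This paper answers these questions. Our contributions are the following. (1) We extend Theorem 1 of [23] to multiple, non-stationary and history-dependent demonstrators, and prove sharpness (Thm. 1). For one stationary demonstrator the bounds of [23] are already sharp, and ours coincide with them. (2) We give a closed form for two behaviors and any number of actions (Thm. 2). (3) We give an exact algorithm and a matching conditional lower bound (Thms. 3 and 4). (4) We determine the loss of the envelope backup for diffuse behaviors (Thm. 5), and obtain confidence bounds from finite data (Thm. 6). Thm. 1 combines the instrumental model with the standard contraction argument for rectangular robust MDPs [22]. To our knowledge, Thms. 2–5 are new even for a single decision. Appendix A contains all proofs.

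### 1.1 Preliminaries

The state set $\mathcal S$ and the action set $\mathcal X=\{1,\dots,K\}$ are finite. Rewards lie in $[a,b]$, and the discount factor is $\gamma\in[0,1)$. An *outcome* is a pair $w=(y,s')\in\mathcal W=[a,b]\times\mathcal S$ of a reward and a next state. For $v\in\mathbb R^{\mathcal S}$, let
$$g_v(y,s')=y+\gamma v(s').$$
Thus $\min g_v=a+\gamma\min v$ and $\max g_v=b+\gamma\max v$. We write $|\mu|$ for the mass of a measure, and $\mu\wedge\nu$ for the largest measure below both $\mu$ and $\nu$. The symbol $\mathrm{poly}$ denotes a polynomial in the input length. Interventions have their usual meaning in structural causal models [20].

## 2 Challenges of Heterogeneous Demonstrations

The environment is that of [23]. The latent variables $U_1,U_2,\dots$ are independent and identically distributed, and the outcome at time $t$ is
$$W_t=(Y_t,S_{t+1})=f(S_t,X_t,U_t).$$
Let $T_{s,x}$ be the law of $f(s,x,U_1)$. The value $V_\pi$ of a target policy $\pi(x\mid s)$ is the fixed point of
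$$B_Tv(s)=\sum_x\pi(x\mid s)\int g_v\,dT_{s,x}.$$

In [23] the logged action is $X_t=f_X(S_t,U_t)$. We allow any rule
$$X_t=f_{X,t}(I,\xi,S_1,U_1,\dots,U_t).$$
Here $I$ is a recorded discrete label, such as the demonstrator's identity, and $\xi$ is private randomness. The triple $(I,\xi,S_1)$ is independent of $(U_t)_{t\ge1}$. The learner observes the histories $H_t=(I,S_{1:t},X_{1:t-1},Y_{1:t-1})$. A model of this form is *compatible* if it induces the observed law of the histories. We assume that the data come from some such model.

**Definition 1 (Contexts).** A *context* is a function $Z_t$ of $H_t$ with countably many values such that $Z_t$ determines $S_t$, and the law of $(X_t,W_t)$ given $H_t$ is a function $p_{Z_t}$ of $Z_t$. We write $\mathcal Z_s$ for the contexts at state $s$ that occur with positive probability.

For stationary demonstrators with recorded identities, take $Z_t=(I,S_t)$. This covers [23]. If the logged rewards are discrete, $Z_t=H_t$ works for every demonstrator.

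**Existing bounds.** For measures $r=(r_x)_{x\in\mathcal X}$ on $\mathcal W$, each of mass at most one, define
$$\underline B_rv(s)=\sum_x\pi(x\mid s)\Big(\int g_v\,dr_x+(1-|r_x|)\min g_v\Big).\tag{1}$$
Define $\overline B_r$ in the same way with $\max g_v$. Given one such $r$ at each state, let $\underline V[r]$ and $\overline V[r]$ be the fixed points.

Theorem 1 of [23] states that $\underline V[p]\le V_\pi\le\overline V[p]$ when each state has a single law $p$. With several contexts, one may apply it to any statewise mixture $\bar p$ of the $p_z$. This includes pooling the data and selecting one demonstrator. A better choice, following [19, 15], is the *envelope* $e$, where $e_x$ is the least measure above all $p_z(x,\cdot)$ with $z\in\mathcal Z_s$. At an unvisited state we set $\bar p=e=0$. Even the envelope can discard nearly all the information in the data.

**Example 1 (Sailing).** A boat is either at `sea` or on a `reef`, and rewards lie in $[0,1]$. The target policy always plays `row`. On the reef, both of two demonstrators row, earn $0$ and stay there. At sea, each rows with probability $1/2$ and earns $1$. Otherwise they `sail`, and then the first always earns $1$ and the second always earns $0$. No logged boat leaves the sea.

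Each demonstrator's law, every mixture and the envelope leave half of the outcome of `row` unknown. Eq. (1) sends that half to the reef. All of them give the interval $[\frac1{2-\gamma},\frac1{1-\gamma}]$ for $V_\pi(\texttt{sea})$. This excludes less than one unit of the trivial range $[0,\frac1{1-\gamma}]$.

### 2.1 Sharp Causal Identification in MDPs

All contexts at a state face the same distribution of latent conditions. We therefore ask what they could have done under one common draw of $U_t$.

**Definition 2 (Coverage).** A *coupling* at $s$ is a random table $\omega\in\mathcal W^K$ together with random actions $(X_z)_{z\in\mathcal Z_s}$ such that $(X_z,\omega(X_z))\sim p_z$ for every $z$. Its *coverage* is the family of measures
$$r_x(A)=\Pr\big(\omega(x)\in A\text{ and }X_z=x\text{ for some }z\big).$$
Let $\mathcal R_s$ be the set of all coverages at $s$.

**Theorem 1 (Sharp Causal Bellman Equation).** *For every target policy $\pi$, the equations*
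$$\underline V(s)=\min_{r\in\mathcal R_s}\underline B_r\underline V(s),\qquad \overline V(s)=\max_{r\in\mathcal R_s}\overline B_r\overline V(s)\tag{2}$$
*have unique solutions, with the following properties.*

1. *The values of $V_\pi(s)$ over all compatible models form exactly the interval $[\underline V(s),\overline V(s)]$.*
2. *Each of $\underline V$ and $\overline V$ is attained at all states by one compatible model.*
3. *For every statewise mixture $\bar p$,*
$$\underline V[\bar p]\le\underline V[e]\le\underline V\le\overline V\le\overline V[e]\le\overline V[\bar p].$$

*Statements 1 and 2 also hold for the optimal value $V^*$ if $\sum_x\pi(x\mid s)$ is replaced by $\max_x$ in both backups.*

With one context per state, $\mathcal R_s=\{p\}$ and Eq. (2) is the equation of [23]. In general, the bounds depend only on the closed convex hull of the laws $p_z$ at each state (Lemma 1). If that hull is a polytope, its vertices can replace the contexts. For instance, a demonstrator who moves between two fixed behaviors, in any way determined by the past, reduces to at most two laws per state.

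We now solve that case. From here on we treat lower bounds; upper bounds on $V_\pi$ follow by negating rewards. Write
$$\underline B_rv(s)=\min g_v+\Gamma_s(r,v),\qquad \Gamma_s(r,v)=\sum_x\int\psi_x\,dr_x,$$
where $\psi_x=\pi(x\mid s)(g_v-\min g_v)\ge0$. The term $\Gamma_s$ is the gain over the trivial backup.

**Theorem 2 (Closed Form for Two Behaviors).** *Suppose $s$ has two contexts, with laws $p$ and $p'$. Put*
$$m_x=p(x,\cdot)\wedge p'(x,\cdot),\qquad \Delta_x=|e_x|+\sum_{x'\ne x}|m_{x'}|-1.$$
*Let $x^*$ maximize $\Delta_x$, and let $\Delta=\max(\Delta_{x^*},0)$. Then*
$$\min_{r\in\mathcal R_s}\Gamma_s(r,v)=\Gamma_s(e,v)+\max_{\tau\ge0}\Big\{\tau\Delta-\sum_{x\ne x^*}\int(\tau-\psi_x)_+\,dm_x\Big\}.\tag{3}$$

The envelope treats the overlap $m_x$ as if both contexts had observed it under the same latent conditions. When $\Delta>0$, this is impossible for a mass $\Delta$ of the overlap, which must be counted twice. The correction in Eq. (3) is the cost of the cheapest such mass. For finite supports it takes one sort to compute.

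**Example 2 (Sailing Continued).** At sea, $|e_{\texttt{sail}}|=1$ and $|m_{\texttt{row}}|=1/2$. Hence $x^*=\texttt{sail}$ and $\Delta=1/2$. Eq. (2) becomes $\underline V(\texttt{sea})=1+\gamma\underline V(\texttt{sea})$, so the value is exactly $1/(1-\gamma)$. The demonstrators obtain different rewards from sailing, so they never sail under the same conditions. Between them they have therefore rowed under all conditions. The one-step effect is the one found by Balke and Pearl [4], and the horizon amplifies it.

## 3 Computing Confounding Robust Bounds

In this section each state has at most $L$ contexts, and each $p_z$ has finite support. Inputs are explicit tables of rational numbers. Let $\mathcal W_0=\mathcal Y_0\times\mathcal S$, where $\mathcal Y_0$ consists of $a$, $b$ and the logged rewards.

### 3.1 Causal Subset Backup

A coupling is a distribution on as many as $|\mathcal W_0|^KK^L$ configurations. Alg. 1 works with the dual program and generates constraints as needed, a strategy used for other causal programs in [2]. It finds a violated constraint by a recursion over subsets of contexts, modeled on the one for set cover [9].

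**Algorithm 1: Causal Subset Backup**

**Require:** laws $p_z$, target policy $\pi$, discount $\gamma$.

1. Use variables $v(s)$ and $\lambda_z(x,w)$, with $w\in\mathcal W_0$. By the ellipsoid method, maximize $\sum_sv(s)$ subject to
$$v(s)\le\sum_{z\in\mathcal Z_s}\langle\lambda_z,p_z\rangle+\sum_x\pi(x\mid s)g_v(\omega(x))-\sum_{z\in\mathcal Z_s}\lambda_z(x_z,\omega(x_z))\tag{4}$$
for all states $s$, tables $\omega\in\mathcal W_0^K$ and actions $(x_z)_{z\in\mathcal Z_s}$.
2. To check Eq. (4) at $s$, set $D_0(\emptyset)=0$ and $D_0(A)=\infty$ for $A\ne\emptyset$. For $x=1,\dots,K$, and for $A\subseteq\mathcal Z_s$ in order of size, compute
$$E_{x,w}(A)=\min\Big\{D_{x-1}(A)+\pi(x\mid s)g_v(w),\ \min_{z\in A}\big[E_{x,w}(A\setminus\{z\})-\lambda_z(x,w)\big]\Big\},$$
$$D_x(A)=\min_{w\in\mathcal W_0}E_{x,w}(A).$$
If $v(s)>\sum_{z\in\mathcal Z_s}\langle\lambda_z,p_z\rangle+D_K(\mathcal Z_s)$, backtrack to obtain a violated constraint.
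3. Return the optimal $v$.

**Theorem 3.** *Alg. 1 computes $\underline V$ exactly in time $2^L\cdot\mathrm{poly}$.*

Sharp bounds are thus computable in polynomial time for logarithmically many behaviors, whatever the numbers of states and actions. The next result shows that the dependence on $L$ is unlikely to be improved.

**Theorem 4.** *Fix a rational $\gamma\in[0,1)$ and $\varepsilon\in(0,1)$, and let $[a,b]=[0,1]$.*

1. *If $\underline V$ can be computed in time $(2-\varepsilon)^L\cdot\mathrm{poly}$, even for one state, then Set Cover on $L$ elements can be solved in time $(2-\varepsilon)^L\cdot\mathrm{poly}$. This would refute the Set Cover Conjecture [8].*
2. *For unrestricted $L$, it is NP-hard to distinguish $(1-\gamma)\underline V(s)=1$ from $(1-\gamma)\underline V(s)\le\varepsilon$, even with two states and a deterministic target policy.*

### 3.2 Causal Envelope Backup

For large $L$ one can fall back on the envelope, which is always valid and easy to compute. We quantify its loss when the demonstrators are diffuse, in the sense that every action has a small envelope.

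**Theorem 5.** *Let $\Lambda=\ln L+\ln(1+\ln L)+9$. If $|e_x|\le1/\Lambda$ for every action at state $s$, then for every $v$ and $\pi$,*
$$\Gamma_s(e,v)\le\min_{r\in\mathcal R_s}\Gamma_s(r,v)\le\Lambda\,\Gamma_s(e,v).$$
*For every $\eta\in(0,1)$ and all sufficiently large $L$, some instance satisfying this hypothesis has*
$$\min_{r\in\mathcal R_s}\Gamma_s(r,v)>(1-\eta)\ln L\cdot\Gamma_s(e,v).$$

The logarithm has the same origin as the gap between fractional and integral covers [18]. Rounding schemes that preserve marginals are known for set cover [6]. Our proof must meet one further requirement: contexts that choose the same action must see the same outcome.

## 4 Finite Observations

Suppose all rewards lie in a known finite set $\mathcal Y_0$ containing $a$ and $b$. We observe a stream of $N$ steps, possibly spanning several episodes, in which each $U_t$ is independent of the past. Give each step a label $Z_t$ from a finite set. The label is computed by a fixed rule from the observed past, and it determines $S_t$. It need not be a context.

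Let $N_z$ be the number of steps labeled $z$, and let $\hat p_z$ be their empirical law. Drop labels with $N_z=0$. With $J$ the number of possible triples $(z,x,w)$, put
$$\beta_z=\sqrt{\ln(2NJ/\delta)/(2N_z)}.$$
Let $\hat V$ solve the program of Alg. 1 with $\langle\lambda_z,p_z\rangle$ replaced by $\langle\lambda_z,\hat p_z\rangle-\beta_z\|\lambda_z\|_1$.

**Theorem 6.** *With probability at least $1-\delta$, we have $\hat V\le V_\pi$ for all target policies simultaneously. If the labels are contexts for the stream and all of them occur, then on the same event*
$$0\le\underline V-\hat V\le\kappa\max_z\beta_z,$$
*where $\kappa$ depends on the laws $p_z$, on $\mathcal W_0$ and on $\gamma$, but not on $N$ or $\delta$.*

## 5 Conclusion

The causal Bellman equation extends to heterogeneous and history-dependent demonstrators once the observed law is replaced by the least favorable coverage. The resulting bounds are sharp and can be far tighter than those from any single demonstrator or from pooled data. Their exponential cost in the number of behaviors is $2^L$, which is optimal under the Set Cover Conjecture. As in [23], the confounders are drawn afresh at each step. Unlike the eligibility-trace methods of [23], our algorithm estimates the one-step laws, and we leave open whether a model-free method can attain the sharp bounds.

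## A Proofs

Call a law $p$ *selectable* from a law $Q$ on $\mathcal W^K$ if some random pair $(\omega,X)$ has $\omega\sim Q$ and $(X,\omega(X))\sim p$. If every $p_z$ is selectable from $Q$, we obtain a coupling by drawing $\omega\sim Q$ and then drawing the $X_z$ independently given $\omega$. Let $\mathcal T_s$ be the set of tuples of marginal laws of $\omega(1),\dots,\omega(K)$ over all couplings at $s$.

**Lemma 1.**

1. *A kernel $T$ belongs to a compatible model if and only if $(T_{s,x})_x\in\mathcal T_s$ for every $s$.*
2. *A tuple $(T_x)_x$ of probability measures lies in $\mathcal T_s$ if and only if some $r\in\mathcal R_s$ has $r_x\le T_x$ for all $x$.*
3. *The set $\mathcal T_s$ is nonempty, convex and weakly compact. It depends only on the closed convex hull of $\{p_z:z\in\mathcal Z_s\}$.*

*Proof.* (1) In a compatible model, let $Q_s$ be the law of the table $(f(s,x,U_1))_x$. For $z\in\mathcal Z_s$, choose $t$ with $\Pr(Z_t=z)>0$. Since $U_t$ is independent of $H_t$, the table at time $t$ still has law $Q_s$ given $Z_t=z$. Under the same conditioning, $(X_t,W_t)\sim p_z$. So every $p_z$ is selectable from $Q_s$, whose marginals are the $T_{s,x}$.

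Conversely, take a coupling with the required marginals at each state. Let each $U_t$ consist of fresh draws of all these couplings. Give $(I,S_1)$ its observed law. Define $f(s,x,U_t)$ as entry $x$ of the table for $s$, and let the demonstrator play the component $X_{Z_t}$ of $U_t$. Given $H_t$, the pair $(X_t,W_t)$ then has law $p_{Z_t}$. By induction on $t$, the model is compatible.

(2) The marginals of a coupling dominate its coverage. Conversely, take a coupling with coverage $r\le T$. The event that no context chooses $x$ has probability $1-|r_x|$. If this is positive, redraw $\omega(x)$ on that event from $(T_x-r_x)/(1-|r_x|)$. No pair $(X_z,\omega(X_z))$ changes, and now $\omega(x)\sim T_x$.

(3) Nonemptiness follows from (1). Couplings are laws on the compact metrizable space $\mathcal W^K\times\mathcal X^{\mathcal Z_s}$. Their constraints are affine and weakly closed, because $(\omega,x)\mapsto(x,\omega(x))$ is continuous. They therefore form a compact convex set, and so does its image $\mathcal T_s$. For the same reason, the laws selectable from a fixed $Q$ form a compact convex set. This gives the last claim. ∎

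**Proof of Theorem 1.** Fix $r$ and $v$. Among probability measures $T_x\ge r_x$, the integral $\int g_v\,dT_x$ is least when the remaining mass sits at a minimizer of $g_v$. Hence $\underline B_rv(s)=\min_{T\ge r}B_Tv(s)$. By Lemma 1,
$$Bv(s):=\min_{r\in\mathcal R_s}\underline B_rv(s)=\min_{T\in\mathcal T_s}B_Tv(s),\tag{5}$$
and both minima are attained. Each $B_T$ is a monotone $\gamma$-contraction in the maximum norm. The same then holds for $B$ and for each $\underline B_r$, so their fixed points exist and are unique.

In a compatible model, $V_\pi=B_TV_\pi\ge BV_\pi$. Iterating $B$ gives $V_\pi\ge\underline V$. For attainment, choose at each state a minimizer $T$ in Eq. (5) for $v=\underline V$. By Lemma 1 these choices belong to one compatible model. That model has $B_T\underline V=\underline V$, so its value is $\underline V$.

The upper bound is symmetric. Every kernel on the segment between the two extremal kernels is compatible, and the value is continuous along this segment. This proves statements 1 and 2.

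Every coverage satisfies $r_x\ge p_z(x,\cdot)$ for all $z$. Therefore $r\ge e\ge\bar p$, and in particular $|e_x|\le1$. The backup $\underline B_r$ is nondecreasing in $r$, while $\overline B_r$ is nonincreasing. Comparing fixed points of monotone contractions gives statement 3.

The argument for statements 1 and 2 used only that $B_T$ is a monotone $\gamma$-contraction and is continuous and nondecreasing in the integrals $\int g_v\,dT_{s,x}$. The Bellman optimality operator has these properties too. ∎

**Proof of Theorem 2.** Write $p_x=p(x,\cdot)$ and $p'_x=p'(x,\cdot)$, so that $e_x+m_x=p_x+p'_x$. For distinct $x,x'$, the inequality $m\le e$ gives
$$\Delta_x+\Delta_{x'}\le\sum_{x''}\big(|e_{x''}|+|m_{x''}|\big)-2=0.\tag{6}$$
Let $\mathcal H$ be the set of families $h$ with $0\le h_x\le m_x$, $h_{x^*}=0$ and $\sum_x|h_x|=\Delta$. It is nonempty because $|e_{x^*}|\le1$.

*Every coverage dominates $e+h$ for some $h\in\mathcal H$.* In a coupling with actions $X,X'$, put
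$$c_x(A)=\Pr(X=X'=x,\ \omega(x)\in A).$$
Then $c_x\le m_x$ and $r_x=p_x+p'_x-c_x=e_x+(m_x-c_x)$. The event $\{x^*\in\{X,X'\}\}$ and the events $\{X=X'=x\}$ for $x\ne x^*$ are disjoint. Hence
$$|e_{x^*}|+\sum_{x\ne x^*}|c_x|\le1,\qquad\text{so}\qquad\sum_{x\ne x^*}|m_x-c_x|\ge\Delta.$$
Scaling down the measures $m_x-c_x$, $x\ne x^*$, gives the required $h$.

*Every $e+h$ with $h\in\mathcal H$ is a coverage.* Put $c=m-h$, $\alpha_x=|p_x-c_x|$ and $\alpha'_x=|p'_x-c_x|$. Both $\alpha$ and $\alpha'$ have total mass $M=1-\sum_x|c_x|$, and
$$\alpha_x+\alpha'_x-M=\Delta_x+|h_x|-\sum_{x'\ne x}|h_{x'}|.$$
If $\Delta=0$, the right side is $\Delta_x\le0$. If $\Delta>0$, it is zero for $x=x^*$, and for other $x$ it is at most $\Delta_x+\Delta\le0$ by Eq. (6).

Thus $\alpha_x\le M-\alpha'_x$ for every $x$. These are Hall's conditions for transporting $\alpha$ to $\alpha'$ using only pairs $x\ne x'$, since any set of two or more actions is adjacent to all actions. Fix such a transport plan.

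With probability $|c_x|$, let both contexts choose $x$ and draw $\omega(x)$ from the normalized $c_x$. With the remaining probability, choose $x\ne x'$ according to the plan. Draw $\omega(x)$ and $\omega(x')$ from the normalized measures $p_x-c_x$ and $p'_{x'}-c_{x'}$. Fill the other entries arbitrarily. This is a coupling with coverage $p+p'-c=e+h$.

Since $\psi_x\ge0$, it remains to minimize $\sum_x\int\psi_x\,dh_x$ over $\mathcal H$. For every $\tau\ge0$,
$$\sum_x\int\psi_x\,dh_x=\tau\Delta+\sum_{x\ne x^*}\int(\psi_x-\tau)\,dh_x\ge\tau\Delta-\sum_{x\ne x^*}\int(\tau-\psi_x)_+\,dm_x.$$
Choose $\tau$ so that, over $x\ne x^*$, the $m$-mass of $\{\psi<\tau\}$ is at most $\Delta$ and that of $\{\psi\le\tau\}$ is at least $\Delta$. Equality holds when $h$ takes all of the first set and the necessary part of $\{\psi=\tau\}$. ∎

**Proof of Theorem 3.** Every coverage is supported on logged outcomes, and $g_v$ has a minimizer in $\mathcal W_0$. So Eq. (5) is unchanged if tables are restricted to $\mathcal W_0^K$. Then $Bv(s)$ is the value of a finite, feasible linear program over distributions on configurations $(\omega,(x_z)_z)$. Dualizing the constraints $(X_z,\omega(X_z))\sim p_z$ gives
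$$Bv(s)=\max_\lambda\Big\{\sum_z\langle\lambda_z,p_z\rangle+\min_{\omega,(x_z)}\Big[\sum_x\pi(x\mid s)g_v(\omega(x))-\sum_z\lambda_z(x_z,\omega(x_z))\Big]\Big\}.\tag{7}$$
Different states have different multipliers. Hence $v$ extends to a solution of Eq. (4) if and only if $v\le Bv$. Every such $v$ satisfies $v\le\underline V$, and $\underline V$ is one of them. The optimal $v$ is therefore $\underline V$.

By induction, $D_x(A)$ is the least cost of choosing outcomes for actions $1,\dots,x$ and assigning exactly the contexts in $A$ to those actions. The quantity $E_{x,w}(A)$ is the same minimum subject to $\omega(x)=w$. Its recursion distinguishes whether no context, or some context $z$, is assigned to $x$. So $D_K(\mathcal Z_s)$ is the inner minimum in Eq. (7). It takes $O(2^LLK|\mathcal W_0|)$ operations on numbers of polynomial length.

The program has polynomially many variables, and each constraint has polynomial encoding length. Such a program can be solved exactly in polynomial time with polynomially many calls to a separation oracle [10, Ch. 6]. Each call costs $2^L\cdot\mathrm{poly}$. ∎

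**Proof of Theorem 4.** (1) Take a Set Cover instance with elements $1,\dots,L$ and sets $F_1,\dots,F_K$ whose union contains every element. Use one state and the uniform target policy. Demonstrator $z$ draws an action from a distribution $p_z$ on $\{x:z\in F_x\}$ and always earns $1$. Any such data are generated by the environment in which every action pays $1$.

Let $\Phi(p)$ be the least expected number of distinct values among $X_1,\dots,X_L$, over all joint laws with $X_z\sim p_z$. For every $v$,
$$\min_{r\in\mathcal R_s}\Gamma_s(r,v)=\frac{\Phi(p)}K,\qquad\text{so}\qquad\underline V=\frac{\Phi(p)}{K(1-\gamma)}.\tag{8}$$
Mixing joint laws shows that $\Phi$ is convex. Its minimum over $p$ is the size of a smallest cover. Indeed, every realization of $\{X_1,\dots,X_L\}$ is a cover, and a smallest cover is realized by point masses $p_z$.

Drop one coordinate of each $p_z$, and consider the convex body
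$$\{(p,t):\Phi(p)\le t\le K+1\}.$$
It has polynomial diameter. Since $\Phi\le K$, it contains a ball of inverse-polynomial radius around the point with all $p_z$ uniform and $t=K+\frac12$. By Eq. (8), membership of a rational point is decided by one computation of $\underline V$ with $L$ contexts.

Given a membership oracle and such inner and outer balls, a linear function can be minimized over a convex body to any fixed additive accuracy in oracle-polynomial time [10, Sec. 4.3]. Minimizing $t$ to within $1/3$ and rounding solves Set Cover in the stated time.

(2) Fix $q\ge3$ with $\rho:=q^{-2}\le\varepsilon$. We reduce from $q$-colorability of a graph with at least one edge. Use the states `sea` and `reef`, with the target policy and the reef data of Example 1. The actions are `row` and the vertices of the graph. Call the outcome $(i/q,\texttt{sea})$ *color $i$*, for $i=1,\dots,q$.

There is one demonstrator for each edge and each color $i$. At sea, it rows with probability $\rho$ and obtains $(1,\texttt{sea})$. Otherwise its action and outcome are uniform over the $2(q-1)$ pairs consisting of an endpoint of the edge and a color other than $i$.

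These data always have a compatible model. Color the vertices independently and uniformly, and let `row` yield $(1,\texttt{sea})$. Each demonstrator picks a uniformly random endpoint not colored $i$, and rows if there is none. By symmetry this gives the required laws.

Suppose the graph is $q$-colorable. With probability $\rho$, let all demonstrators row and obtain $(1,\texttt{sea})$. Otherwise, apply a uniformly random permutation to the colors of a proper coloring and use the rule above, under which nobody rows. The endpoint colors of each edge are uniform over distinct pairs, so this is again a coupling. It covers `row` with mass $\rho$. Hence $\underline V(\texttt{sea})\le\rho/(1-\gamma\rho)$, and $(1-\gamma)\underline V(\texttt{sea})\le\rho$.

Suppose the graph is not $q$-colorable, and take any coupling. Read a coloring from its table, assigning color $1$ to any vertex whose entry is not a color. Some edge has both endpoints of one color $i$. Almost surely, the demonstrator for this edge and color cannot have chosen either endpoint, so it rows. Thus $r_{\texttt{row}}$ is the unit mass at $(1,\texttt{sea})$, and $(1-\gamma)\underline V(\texttt{sea})=1$. ∎

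**Proof of Theorem 5.** The left inequality follows from $r\ge e$. For the right one, we construct a coverage with $r\le\Lambda e$. Let $C=\Lambda-1\ge8$. Since $C\le8(1+\ln L)$,
$$CLe^{1-C}=\frac{Ce^{-7}}{1+\ln L}<0.01.\tag{9}$$

Perform the following experiment independently for each action $x$. Set $\omega(x)=w$ with probability $Ce_x(w)$, and leave the entry blank with the remaining probability. If $\omega(x)=w$, *offer* the pair $(x,w)$ to each context $z$ independently with probability $p_z(x,w)/e_x(w)$. Let $O_z$ be the set of pairs offered to $z$.

The pair $(x,w)$ lies in $O_z$ with probability $Cp_z(x,w)$. Pairs with the same action exclude one another, and their probabilities sum to at most one. So for any set $A$ of pairs and any action $x$,
$$\Pr(O_z\cap A=\emptyset)\le\exp(-Cp_z(A)),\tag{10}$$
$$\Pr(O_z\cap A\text{ has no pair with action other than }x)\le\exp(1-Cp_z(A)).\tag{11}$$
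The event in Eq. (11) is independent of the experiment at $x$.

Let $G$ be the event that every $O_z$ is nonempty. Eqs. (9) and (10) give $\Pr(G)\ge1-0.01/C$. We claim that for all $z$ and $A$,
$$\Pr(O_z\cap A\ne\emptyset\mid G)\ge p_z(A).\tag{12}$$
Write $\alpha=p_z(A)$.

*Case $\alpha\le1/2$.* By Eq. (10) and concavity, $\Pr(O_z\cap A\ne\emptyset)\ge2\alpha(1-e^{-4})$. Next take a union bound over the pair of $A$ offered to $z$ and over the context that receives no offer. By Eqs. (11) and (9),
$$\Pr(O_z\cap A\ne\emptyset,\ G^c)\le C\alpha\cdot Le^{1-C}\le0.01\alpha.$$
The difference of these two bounds is at least $\alpha$, which gives Eq. (12).

*Case $\alpha>1/2$.* If $G$ holds and $O_z$ misses $A$, then $O_z$ contains a pair outside $A$. By Eq. (11),
$$\Pr(O_z\cap A=\emptyset,\ G)\le C(1-\alpha)e^{1-C/2}\le8e^{-3}(1-\alpha)\le0.4(1-\alpha).$$
Dividing by $\Pr(G)\ge0.99$ gives Eq. (12).

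Artstein's theorem [3] states that a nonempty random subset $O$ of a finite set admits a random element of law $p$ if and only if $p(A)\le\Pr(O\cap A\ne\emptyset)$ for all $A$. Work under $\Pr(\cdot\mid G)$. Select such an element of each $O_z$, independently given the experiment, and fill the blank entries arbitrarily. The result is a coupling. Only entries that were not blank are covered, so
$$r_x(w)\le\frac{Ce_x(w)}{\Pr(G)}\le(C+1)e_x(w)=\Lambda e_x(w).$$

For tightness we use the standard random construction of a covering gap. Let $d=\lceil\ln^2L\rceil$, $K=d^2$ and $t=(1-\eta)\ln L$. Draw $L$ independent uniform $d$-subsets of the actions. For large $L$, each misses a fixed set of at most $td$ actions with probability at least
$$\Big(1-\frac{t+1}d\Big)^d=L^{-(1-\eta)+o(1)}\ge L^{-1+\eta/2}.$$
The probability that some set of at most $td$ actions meets all $L$ subsets is therefore at most $2^K\exp(-L^{\eta/2})<1$. Fix subsets for which no such set exists.

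In the one-state instance of Eq. (8), let $p_z$ be uniform on the $z$-th subset. Then $|e_x|\le1/d\le1/\Lambda$ for large $L$, and $\Gamma_s(e,v)\le1/d$. Every realization of $\{X_1,\dots,X_L\}$ meets all the subsets, so $\Phi(p)>td$. Hence $\min_r\Gamma_s(r,v)>t/d\ge t\,\Gamma_s(e,v)$. ∎

**Proof of Theorem 6.** Let $\bar p_z$ be the average, over the steps labeled $z$, of the conditional law of $(X_t,W_t)$ given the observed past. Fix $(z,x,w)$ and $j\le N$. The centered indicators of $(x,w)$ at the first $j$ visits to $z$, padded with zeros if needed, are martingale differences with conditional range at most one. The Azuma–Hoeffding inequality and a union bound over the $NJ$ choices show that, with probability at least $1-\delta$,
$$\|\hat p_z-\bar p_z\|_\infty\le\beta_z\qquad\text{for all observed }z.$$
Work on this event.

As in Lemma 1, each conditional law at state $s$ is selectable from the true table law $Q_s$. By convexity, so is $\bar p_z$. Let $\hat Bv(s)$ be the minimum of $B_Tv(s)$ over distributions on configurations whose $z$-th law is within $\beta_z$ of $\hat p_z$ in every coordinate, for every $z$. The true kernel is feasible in this program. Its dual is Eq. (7) with the replacement that defines $\hat V$. As in Theorem 3, $\hat V$ is the fixed point of $\hat B$. Since $\hat BV_\pi\le V_\pi$, we obtain $\hat V\le V_\pi$.

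If the labels are contexts, then $\bar p_z=p_z$. Every exact coupling on $\mathcal W_0$ is then feasible, so $\hat V\le\underline V$. Conversely, a feasible distribution violates the exact constraints by at most $2\max_z\beta_z$. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. Hence
$$\|\hat B\underline V-B\underline V\|_\infty\le\kappa'\max_z\beta_z,$$
where $\kappa'$ depends only on the laws $p_z$, on $\mathcal W_0$ and on $\gamma$. Contraction gives the claim with $\kappa=\kappa'/(1-\gamma)$. ∎
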